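# Following the Bootstrapped Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood (ML) plug-in strategy has suboptimal log loss regret. For exponential families, Kotłowski, Grünwald and De Rooij repaired it by "flattening" its predictions. We show that an average of randomized leaders does the same for a much wider range of models. After each outcome, every leader follows the Newton flow of the new loss for an exponentially distributed time. In an exponential family this is exactly the Bayesian bootstrap.

We prove finite-sample, *individual sequence* regret bounds with the optimal leading term $(k/2)\log n$ for a broad class of $k$-parameter log-concave models, including regression with arbitrary bounded covariates. Averaging only $M\ge2$ leaders costs a factor $M/(M-1)$. For logistic regression, two leaders have regret $O(k\log n+\|\theta^*\|^2)$ against any parameter $\theta^*$, without posterior sampling. We also prove that bagging the ML estimator achieves regret $(k/2)\log n+O(1)$ on every bounded sequence, for every compact subset of a $k$-dimensional exponential family.

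## 1 Introduction

A forecaster sees outcomes $x_1,x_2,\ldots$ one by one. Before $x_t$ arrives it announces a distribution $P(\cdot\mid x^{t-1})$, and afterwards it pays the *log loss* $-\log P(x_t\mid x^{t-1})$. Its *regret* is the amount by which its total loss exceeds that of the best element of a model $\mathcal M=\{P_\theta\mid\theta\in\Theta\}$. Strategies with small regret are the universal codes on which Minimum Description Length inference rests (Grünwald, 2007). For regular models with $k$ parameters, the best worst-case regret is $(k/2)\log n+O(1)$. Bayesian mixtures and normalized maximum likelihood attain it, but they require an integral over all parameters or over all sequences.

It is much simpler to "follow the leader", that is, to predict with the current ML estimate (Dawid, 1984; Rissanen, 1984). This strategy misses the optimal regret when the model is wrong (Grünwald & De Rooij, 2005), and in general so does every strategy that stays inside the model (Grünwald & Kotłowski, 2010). Kotłowski, Grünwald and De Rooij (2010) recovered the optimal regret by multiplying the ML density by a quadratic factor. Their theorem applies to bounded sequences whose ML estimates stay away from the boundary. Sequential normalized maximum likelihood dispenses with boundedness (Kotłowski & Grünwald, 2011).

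Both results concern full exponential families without covariates. They leave open how generally a strategy built from leaders can match Bayes. Logistic regression, with covariates in the unit ball and a comparator of norm $B$, shows the gap. Strategies inside the model cannot have regret $\mathrm{poly}(B)\log n$ (Hazan et al., 2014). Bayes has regret $(k/2)\log n+O(k+B^2)$, or $O(k\log(Bn))$ with a wider prior (Kakade & Ng, 2005; Foster et al., 2018), and is computed by Markov chain sampling (Di Gennaro et al., 2026). The best bounds we know of that avoid sampling and are polynomial in $B$ have order $kB\log n$ (Jézéquel et al., 2020; Agarwal et al., 2022).

We propose the *bootstrapped ML strategy*, an equal mixture of $M$ independently randomized leaders, and prove the following.

1. For log-concave models with bounded derivatives and comparable Hessians, the leading term of its regret can be brought arbitrarily close to $(k/2)\log n$ on all sequences. The remainder is $O(1)$ when the observed information grows linearly (Theorem 8 and Corollary 9).
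2. For logistic regression, two leaders give regret $O(k\log n+B^2)$. The coefficient of $\log n$ does not depend on $B$ (Corollary 10).
3. In exponential families the strategy is a form of bagging. It has regret $(k/2)\log n+O(1)$ on all bounded sequences, even if the parameter set is curved or disconnected (Theorem 12).

The proofs rest on two exact identities. The losses of the *updated* leaders telescope. So do the Kullback-Leibler divergences between the laws of consecutive leaders, which add up to the entropy of a $k$-dimensional martingale, apart from a second order term. That entropy is the source of the $(k/2)\log n$.

**Related Work** Bagging is due to Breiman (1996), the Bayesian bootstrap to Rubin (1981), and its use with likelihoods to Newton and Raftery (1994). Fushiki et al. (2005) and Fushiki (2005) computed the asymptotic risk of bagged ML densities for i.i.d. data, and the latter found that bagging can beat Bayes under misspecification. Also for i.i.d. data, Mourtada and Gaïffas (2022) obtained logistic excess risk $O((k+B^2)/n)$ from ML fits, and Vijaykumar (2021) obtained fast rates with two-component mixtures. We know of no earlier logarithmic individual sequence bound for bagging beyond the multinomial case, where the Bayesian bootstrap is itself Bayesian.

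Perturbed leaders (Kalai & Vempala, 2005), including those with random data weights (Van Erven et al., 2014), are usually analyzed for regret of order $\sqrt n$. Several of our ingredients have appeared elsewhere. Azoury and Warmuth (2001) use the Bregman divergence of the cumulative loss as a potential. Karampatziakis and Langford (2011) implement a data weight by running a gradient flow, and Fang et al. (2018) bootstrap gradient descent with random step sizes. Exponential times are used to eliminate discretization error by Even et al. (2021) and by Zhang and Cutkosky (2024).

Section 2 fixes notation. Section 3 defines the strategy and proves the main bound, which Section 4 applies to logistic regression. Section 5 treats bagging without convexity, Section 6 treats portfolio selection, and Section 7 concludes.

## 2 Notation and Definitions

We write $\ell_t(\theta)=-\log P_\theta(x_t)$. The density $P_\theta$ may depend on covariates revealed before round $t$, which we leave out of the notation. Logarithms are natural, $D(P\|Q)$ is the Kullback-Leibler divergence and $h$ is differential entropy. The letter $C$ denotes absolute constants, not always the same. The Bregman divergence of a convex function $L$ is
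$$\Delta_L(\theta^*,\theta)=L(\theta^*)-L(\theta)-\langle\nabla L(\theta),\theta^*-\theta\rangle .$$

**Definition 1 (Log-concave model)** *A model is* log-concave *if $\Theta\subseteq\mathbb R^k$ is open and convex, and every $\ell_t$ is convex, twice continuously differentiable and bounded from below on $\Theta$.*

**Definition 2 (Regret)** *The regret of a strategy $P$ on a sequence $x^n$ relative to $\theta^*$ is*
$$\mathcal R(P,x^n;\theta^*)=E\sum_{t=1}^n-\log P(x_t\mid x^{t-1})-\sum_{t=1}^n\ell_t(\theta^*).$$
*The sequence is fixed, and the expectation is over the internal randomization of $P$, if any.*

**Definition 3 (Start)** *A* start *consists of a function $L_0$ and a random point $\theta_0\in\Theta$. The function is twice continuously differentiable with positive definite Hessian, and $\nabla L_0$ maps $\Theta$ onto $\mathbb R^k$. The point has an everywhere positive density, $h(\nabla L_0(\theta_0))$ is finite, and $E\Delta_{L_0}(\theta^*,\theta_0)<\infty$ for all $\theta^*\in\Theta$.*

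*The start is* Gaussian with parameter $\lambda$ *if $\nabla^2L_0\succeq\lambda I$, $\min L_0=0$ and $\nabla L_0(\theta_0)\sim\mathcal N(0,\lambda I)$.*

On $\mathbb R^k$ one can take $L_0=\lambda\|\theta\|^2/2$. On a ball of radius $b$ one can add the bounded term $b-\sqrt{b^2-\|\theta\|^2}$. We put $L_t=L_0+\ell_1+\cdots+\ell_t$ and
$$H_t=\nabla^2L_t,\qquad A_t=H_{t-1}^{-1}\nabla^2\ell_t,\qquad \nu_t=\nabla\ell_t^TH_{t-1}^{-1}\nabla\ell_t .$$
All three are functions of $\theta$. The eigenvalues of $A_t$ are nonnegative. The number $\nu_t$ measures the influence of the new outcome on the fit.

Our benchmark is the following known result (Shtarkov, 1987; Rissanen, 1996; Grünwald, 2007).

**Theorem 4** *Consider a minimal $k$-dimensional exponential family on a finite outcome space, with natural parameter restricted to a compact convex set with nonempty interior. Its minimax regret is $(k/2)\log n+O(1)$.*

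Randomized strategies obey the same lower bound, since by Jensen's inequality the mixture over their random seeds does at least as well.

## 3 The Bootstrapped ML Strategy achieves Optimal Regret

To first order, a new outcome moves the ML estimate by the Newton step $-H_{t-1}^{-1}\nabla\ell_t$. We move in this direction continuously, for a random time with mean one.

**Definition 5 (Bootstrapped ML strategy)** *Let $w_1,w_2,\ldots$ be standard exponential variables, independent of each other and of $\theta_0$. Given $\theta_{t-1}$ and $\ell_t$, solve*
$$\frac{d}{ds}\nabla L_{t-1}(\theta(s))=-\nabla\ell_t(\theta(s)),\qquad\theta(0)=\theta_{t-1},\tag{1}$$
*and set $\theta_t=\theta(w_t)$. With $M\ge2$ independent copies $\theta^1_t,\ldots,\theta^M_t$ of this process, predict*
$$P_{\rm BML}(x_t\mid x^{t-1})=\frac1M\sum_{j=1}^MP_{\theta^j_{t-1}}(x_t).$$
*For $M=\infty$ the average is replaced by an expectation, and the strategy is deterministic.*

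Throughout, $\gamma=1-1/M\in[\frac12,1]$, $\pi_t$ is the law of $\theta_t$, and $Z_t=\nabla L_t(\theta_t)$. Since $\theta_t$ minimizes $L_t(\theta)-\langle Z_t,\theta\rangle$, it is a perturbed leader.

To explain the name, take an exponential family, $\ell_t(\theta)=\psi(\theta)-\langle\theta,x_t\rangle$, and let $L_0$ be the loss of one fake outcome. In terms of the mean $\mu=\nabla\psi(\theta)$, equation (1) reads $\mu'=(x_t-\mu)/t$. Hence
$$\mu_t=(1-\beta_t)\mu_{t-1}+\beta_tx_t,\qquad\beta_t=1-e^{-w_t/t}\sim\mathrm{Beta}(1,t).\tag{2}$$
So $\mu_t$ is an average of $\mu_0,x_1,\ldots,x_t$ with weights uniform on the simplex. This is the Bayesian bootstrap of the ML estimate.

The only property of the exponential law that we use is
$$E\int_0^wg(s)\,ds=\int_0^\infty g(s)e^{-s}\,ds=E\,g(w),\tag{3}$$
valid when $g$ is bounded on one side or $E|g(w)|<\infty$. We begin by verifying that the strategy exists.

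**Lemma 6** *For a log-concave model and any start, (1) has a unique solution on $[0,\infty)$.*

**Proof:** The map $\nabla L_{t-1}$ is a diffeomorphism onto an open set, and in the coordinate $z=\nabla L_{t-1}(\theta)$ the right side of (1) is continuously differentiable. This gives a unique local solution. For any $\theta^*\in\Theta$ it satisfies
$$\frac d{ds}\Delta_{L_{t-1}}(\theta^*,\theta)=-\langle\nabla\ell_t(\theta),\theta-\theta^*\rangle=\ell_t(\theta^*)-\ell_t(\theta)-\Delta_{\ell_t}(\theta^*,\theta),\tag{4}$$
which is bounded from above. Hence $\Delta_{L_0}(\theta^*,\theta)\le\Delta_{L_{t-1}}(\theta^*,\theta)$ is bounded on bounded time intervals.

With $y=\nabla L_0(\theta)$ and $L_0^*$ the convex conjugate, $\Delta_{L_0}(\theta^*,\theta)=L_0(\theta^*)+L_0^*(y)-\langle y,\theta^*\rangle$. This tends to infinity with $\|y\|$, because $\theta^*$ is an interior point. As $\nabla L_0$ is a homeomorphism onto $\mathbb R^k$, the solution stays in a compact subset of $\Theta$ on bounded intervals, so it extends to all times. ■

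The next two propositions are the identities announced in the introduction.

**Proposition 1** *For every $\theta^*\in\Theta$,*
$$\sum_{t=1}^n\big(E\ell_t(\theta_t)-\ell_t(\theta^*)\big)=E\Delta_{L_0}(\theta^*,\theta_0)-E\Delta_{L_n}(\theta^*,\theta_n).$$
*All terms are finite, and $E\|Z_n\|<\infty$.*

**Proof:** Apply (3) to (4), conditionally on $\theta_{t-1}$. This gives
$$E\Delta_{L_{t-1}}(\theta^*,\theta_{t-1})-E\Delta_{L_{t-1}}(\theta^*,\theta_t)=E\ell_t(\theta_t)-\ell_t(\theta^*)+E\Delta_{\ell_t}(\theta^*,\theta_t).$$
The first term is finite by induction, and the other expectations are bounded from below, so all are finite. Now use $\Delta_{L_{t-1}}+\Delta_{\ell_t}=\Delta_{L_t}$ and sum over $t$.

Finally, $\Delta_{L_n}(\theta^*,\theta_n)-\Delta_{L_n}(\theta',\theta_n)$ equals $\langle Z_n,\theta'-\theta^*\rangle$ plus a constant. Since $\Theta$ is open, $Z_n$ is integrable. ■

**Proposition 2** *Suppose that $E\operatorname{tr}A_t(\theta_t)<\infty$ for all $t$. Then the entropies $h(Z_t)$ are finite, and*
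$$D(\pi_{t-1}\|\pi_t)=h(Z_t)-h(Z_{t-1})+E_{\pi_t}\big[\operatorname{tr}A_t-\log\det(I+A_t)\big].$$
*The last term is at most $\frac12E_{\pi_t}\operatorname{tr}(A_t^2)$.*

**Proof:** Work in the coordinate $z=\nabla L_{t-1}(\theta)$, and let $\Phi_s$ be the flow of (1). Its vector field has divergence $-\operatorname{tr}A_t$, so its Jacobian determinant is
$$J_s(z)=\exp\Big(-\int_0^s\operatorname{tr}A_t(\Phi_uz)\,du\Big).$$
Write $Z=Z_{t-1}$, $w=w_t$ and $Y=\Phi_wZ$. Let $p$ be the density of $Z$, which by induction is positive on all of $\nabla L_{t-1}(\Theta)$. The density $p_s$ of $\Phi_sZ$ is given by $p_s(\Phi_sz)=p(z)/J_s(z)$, and vanishes off the range of $\Phi_s$. So $Y$ has density $q=\int_0^\infty e^{-s}p_s\,ds$. This density is positive, because from any point the flow can be run backwards for a short time. Put $r=p/q$.

Fix $z$ and let $m(s)=q(\Phi_sz)J_s(z)$. Split the integral defining $q$ at time $s$ and use the chain rule for $J$:
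$$m(s)=e^{-s}\Big(q(z)+\int_0^se^up(\Phi_uz)J_u(z)\,du\Big).$$
For almost every $z$ this is finite for all $s$, since $q(Y)<\infty$ almost surely and $e^sm(s)$ is nondecreasing. Differentiating gives $(\log m)'(s)=r(\Phi_sz)-1$ almost everywhere. Hence
$$\log q(Y)-\int_0^w\operatorname{tr}A_t(\Phi_sZ)\,ds-\log q(Z)=\int_0^w\big(r(\Phi_sZ)-1\big)ds .$$

The change of coordinates from $Y$ to $Z_t$ has Jacobian matrix $H_tH_{t-1}^{-1}$. So $Z_t$ has a positive density $p^+$ with $p^+(Z_t)=q(Y)/\det(I+A_t(\theta_t))$. Substituting,
$$\log r(Z)=\log\frac{p(Z)}{p^+(Z_t)}-\log\det(I+A_t(\theta_t))+\int_0^w\big(\operatorname{tr}A_t+r-1\big)(\Phi_sZ)\,ds .$$
By (3), the integral has expectation $E\operatorname{tr}A_t(\theta_t)+Er(Y)-1$, and $Er(Y)=\int p=1$. The determinant term is integrable by assumption, and $\log p(Z)$ is integrable by induction.

The negative part of $\log r(Z)$ is always integrable. The positive part of $-\log p^+(Z_t)$ is integrable because $E\|Z_t\|<\infty$. These two variables differ by an integrable one, so both are integrable, and taking expectations proves the identity. The last claim is $a-\log(1+a)\le a^2/2$, applied to the eigenvalues of $A_t$. ■

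Proposition 1 concerns $\pi_t$, whereas we must predict with $\pi_{t-1}$. The usual variational formula would charge $D(\pi_t\|\pi_{t-1})$ for the difference, but Proposition 2 controls the divergence in the other order. The next lemma deals with this, and with finite $M$. It uses the following fact: if $r=dP/dQ$ and $|\varphi|\le\frac12$, then
$$D(P\|Q)-E_P\log(1+\varphi)+E_Q\varphi=E_Q\Big[r\log\frac r{1+\varphi}-r+1+\varphi\Big]\ge E_Q\big(\sqrt r-\sqrt{1+\varphi}\big)^2.\tag{5}$$

**Lemma 7** *Let $D(P\|Q)<\infty$, and let $\ell$ be integrable under $P$ and $Q$. Let $\tau$ be $\ell-c$ clipped to $[-\frac1{64},\frac1{64}]$, where the constant $c$ is chosen so that $E_P\tau=0$. Put $f=\tau-32\tau|\tau|$ and $\omega=\ell-c-f$. If $\theta^1,\ldots,\theta^M$ are i.i.d. with law $P$ and $\eta\in[\frac14,1]$, then*
$$E\Big[-\log\frac1M\sum_je^{-\ell(\theta^j)}\Big]\le E_P\ell-\frac\gamma2E_P\tau^2+2E_P|\tau|^3,\tag{6}$$
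$$E_P\ell-E_Q\ell\le\frac{D(P\|Q)}\eta+\frac\eta2E_P\tau^2-3E_P|\tau|^3+E_P\omega-E_Q\omega.\tag{7}$$

**Proof:** The constant $c$ exists by continuity. Let $\hat E$ denote the average over the $M$ draws, or $E_P$ if $M=\infty$. Put $\Gamma(u)=\hat Eu+\log\hat Ee^{-u}$, and let $\tilde E$ be $\hat E$ reweighted in proportion to $e^{-\tau}$. By Jensen's inequality,
$$\Gamma(\ell)\ge\Gamma(\tau)+\hat E(\ell-\tau)-\tilde E(\ell-\tau)\ge\Gamma(\tau).$$
The second step is Chebyshev's association inequality: $\ell-\tau$ is a nondecreasing function of $\ell$, and $e^{-\tau}$ is a nonincreasing one.

Let $y=\tau-\hat E\tau$. From $e^x\ge1+x+x^2/2+x^3/6$, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we get
$$\Gamma(\tau)\ge\tfrac12\hat Ey^2-\tfrac16\hat E|y|^3-\tfrac18(\hat Ey^2)^2\ge\tfrac12\hat Ey^2-2\hat E|\tau|^3 .$$
Here we used $\hat E|y|^3\le8\hat E|\tau|^3$ and $(\hat Ey^2)^2\le\hat E\tau^4$. The expectation of $\hat Ey^2$ is $\gamma E_P\tau^2$, which proves (6).

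Next take $\varphi=\eta f$ in (5), and use $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$:
$$E_Pf-E_Qf\le D(P\|Q)/\eta+\tfrac\eta2E_Pf^2+E_P|\tau|^3 .$$
Since $f^2\le\tau^2-32|\tau|^3$ and $\eta\ge\frac14$, (7) follows. ■

**Theorem 8** *Consider a log-concave model with any start, and let $\varepsilon_0=640^{-2}$. Suppose that there are numbers $\varepsilon_0\ge\varepsilon_1\ge\varepsilon_2\ge\cdots>0$ and $\alpha_t\ge0$ such that, everywhere on $\Theta$,*
$$\nu_t\le\varepsilon_t,\qquad\operatorname{tr}(A_t^2)\le\varepsilon_t\nu_t+\alpha_t.\tag{8}$$
*Let $0=\Lambda_0\le\Lambda_1\le\cdots$ satisfy $h(Z_t)-h(Z_0)\le\Lambda_t$. Then for all $n$ and all $\theta^*\in\Theta$,*
$$\mathcal R(P_{\rm BML},x^n;\theta^*)\le E\Delta_{L_0}(\theta^*,\theta_0)+\frac1\gamma\sum_{t=1}^n\big(1+C\sqrt{\varepsilon_t}\big)(\Lambda_t-\Lambda_{t-1})+3\sum_{t=1}^n\alpha_t.\tag{9}$$
*If the start is Gaussian with parameter $\lambda$ and $\|\nabla\ell_t\|\le R$ for all $t$, then the first term is at most $L_0(\theta^*)+k/2$, and one may take*
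$$\Lambda_t=\frac k2\log\Big(1+\frac{tR^2}{k\lambda}\Big).\tag{10}$$

**Proof:** Fix $t$, and apply Lemma 7 with $P=\pi_{t-1}$, $Q=\pi_t$ and $\ell=\ell_t$. Abbreviate
$$K=D(P\|Q),\quad v=E_P\tau^2,\quad\chi=E_Q\nu_t,\quad\delta=32\sqrt{\varepsilon_t}\le\tfrac1{20},\quad h_t=h(Z_t).$$
Along the flow, $\frac d{ds}\ell_t=-\nu_t$. So $\ell$ is integrable under $P$ as well as $Q$, and (3) gives $E_P\ell-E_Q\ell=\chi$.

As a function of $\ell$, the remainder $\omega$ has derivative $64|\tau|$. By (3) and $\nu_t\le\varepsilon_t$,
$$E_P\omega-E_Q\omega=64E_Q[|\tau|\nu_t]\le\delta(E_Q\tau^2+\chi)\le\delta(2v+K+\chi).$$
The last step uses $1\le2r+2(\sqrt r-1)^2$ and (5) with $\varphi=0$. Thus (7) becomes
$$(1-\delta)\chi\le(1/\eta+\delta)K+(\eta/2+2\delta)v-3E_P|\tau|^3.\tag{11}$$

Choose $\eta=(1-2\delta)\gamma-4\delta$. Then $\eta\ge\gamma(1-10\delta)\ge\frac14$, and the coefficient of $v$ is $(1-2\delta)\gamma/2$. By Proposition 2 and (8),
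$$K\le h_t-h_{t-1}+\tfrac12\varepsilon_t\chi+\tfrac12\alpha_t .$$
Insert this into (11). The resulting multiple of $\chi$ on the right is at most $\frac52\varepsilon_t\chi\le\delta\chi$. Move it to the left and divide by $1-2\delta$:
$$\chi\le\rho_t\big(h_t-h_{t-1}+\tfrac12\alpha_t\big)+\tfrac\gamma2v-3E_P|\tau|^3,\qquad\rho_t=\frac{1/\eta+\delta}{1-2\delta}.$$
The variance term is exactly what averaging gains in (6). Therefore
$$E[-\log P_{\rm BML}(x_t\mid x^{t-1})]-E\ell_t(\theta_t)\le\rho_t\big(h_t-h_{t-1}+\tfrac12\alpha_t\big).$$
The numbers $\rho_t$ are positive and nonincreasing in $t$, and $\rho_t\le\min\{5,(1+26\delta)/\gamma\}$. Summation by parts gives
$$\sum_{t=1}^n\rho_t(h_t-h_{t-1})=\rho_n(h_n-h_0)+\sum_{t<n}(\rho_t-\rho_{t+1})(h_t-h_0)\le\sum_{t=1}^n\rho_t(\Lambda_t-\Lambda_{t-1}).$$
Adding Proposition 1 and dropping $-E\Delta_{L_n}\le0$ proves (9).

For a Gaussian start, $L_0^*(0)=0$ and $\nabla^2L_0^*\preceq I/\lambda$. Hence $E\Delta_{L_0}(\theta^*,\theta_0)=L_0(\theta^*)+EL_0^*(Z_0)\le L_0(\theta^*)+k/2$.

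To prove (10), condition on $\theta_{t-1}$ and put $g(s)=\nabla\ell_t(\theta(s))$ and $G(s)=\int_0^sg$. Then $Z_t-Z_{t-1}=g(w_t)-G(w_t)$, which has mean zero by (3). Applying (3) to the derivative of $\|G\|^2$ gives $E\|G(w_t)\|^2=2E\langle G(w_t),g(w_t)\rangle$, so
$$E\|Z_t-Z_{t-1}\|^2=E\|g(w_t)\|^2\le R^2 .$$
Thus $Z_t$ is a martingale with $E\|Z_t\|^2\le k\lambda+tR^2$. An isotropic Gaussian maximizes entropy for a given second moment, and $Z_0$ is such a Gaussian. This gives (10). ■

Condition (8) holds whenever the Hessian of each loss varies by a bounded factor over $\Theta$. The Hessians may be singular, and they may change arbitrarily from round to round.

**Corollary 9** *Consider a log-concave model such that, for some $\kappa\ge1$ and all $t,\theta,\theta'$,*
$$\|\nabla\ell_t(\theta)\|\le R,\qquad\operatorname{tr}\nabla^2\ell_t(\theta)\le S,\qquad\nabla^2\ell_t(\theta)\preceq\kappa\nabla^2\ell_t(\theta').$$
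*With a Gaussian start with $\lambda\ge R^2/\varepsilon_0$,*
$$\mathcal R(P_{\rm BML},x^n;\theta^*)\le\frac1\gamma\Big(1+\frac{CR}{\sqrt\lambda}\Big)\frac k2\log\Big(1+\frac{nR^2}{k\lambda}\Big)+L_0(\theta^*)+\frac k2+3k\kappa^4\frac S\lambda\Big(1+\frac S\lambda\Big).$$
*If moreover $\sum_{i\le t}\nabla^2\ell_i\succeq ctI$ for some $c>0$ and all $t\ge m$, then*
$$\mathcal R(P_{\rm BML},x^n;\theta^*)\le\frac k{2\gamma}\log n+L_0(\theta^*)+O(1),$$
*where the constant depends only on $k,R,S,\kappa,\lambda,c$ and $m$.*

**Proof:** Fix $\theta^\circ\in\Theta$, and let $V_t=\nabla^2\ell_t(\theta^\circ)/\kappa$ and $W_t=\lambda I+\sum_{i\le t}V_i$. Then $H_t\succeq W_t$ and $\nabla^2\ell_t\preceq\kappa^2V_t$. By the Cauchy-Schwarz inequality and the Woodbury formula,
$$\operatorname{tr}(A_t^2)\le\kappa^4\big(\operatorname{tr}W_{t-1}^{-1}V_t\big)^2\le\kappa^4S\operatorname{tr}(W_{t-1}^{-2}V_t)\le\kappa^4S\Big(1+\frac S\lambda\Big)\big(\operatorname{tr}W_{t-1}^{-1}-\operatorname{tr}W_t^{-1}\big).$$
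Take the right side as $\alpha_t$. It telescopes, and $\operatorname{tr}W_0^{-1}=k/\lambda$. Theorem 8 with $\varepsilon_t=R^2/\lambda$ gives the first claim.

For the second, take $\varepsilon_t=R^2/(\lambda+c(t-1))$ for $t>m$. Since $\Lambda_t-\Lambda_{t-1}\le k/(2t)$, the series $\sum_t\sqrt{\varepsilon_t}(\Lambda_t-\Lambda_{t-1})$ converges. ■

With $M=\infty$, or already with $M\ge1+\log n$, the second bound is $(k/2)\log n+O(1)$. Without the growth condition, taking $\lambda$ of order $(\log n)^{2/3}$ gives $(k/2)\log n+O((\log n)^{2/3})$. By Theorem 4, the leading constant cannot be improved.

The corollary covers every conditional model $P_\theta(y\mid x)\propto e^{\langle\theta,\phi(x,y)\rangle}$ with $\|\phi\|\le R/2$ and bounded $\Theta$, such as multiclass logistic regression and conditional random fields. There the Hessian is the covariance of $\phi$. Densities, and hence covariances, vary by at most the factor $\kappa=e^{R\operatorname{diam}\Theta}$, which enters only the additive constant. The corollary also covers every model with bounded gradients and Hessians between two positive multiples of $I$. This includes exponential families with bounded outcomes, on convex parameter sets with compact closure inside the natural parameter space.

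## 4 Example: logistic regression

In binary logistic regression the exponential constant $\kappa$ can be avoided altogether. Let $\Theta=\mathbb R^k$ and $\ell_t(\theta)=\log(1+e^{-y_t\langle\theta,u_t\rangle})$, with labels $y_t=\pm1$ and covariates $\|u_t\|\le R$. Take $L_0=\lambda\|\theta\|^2/2$ and $\theta_0\sim\mathcal N(0,I/\lambda)$.

**Corollary 10** *If $\lambda\ge R^2/\varepsilon_0$, then for all sequences of covariates and labels and all $\theta^*\in\mathbb R^k$,*
$$\mathcal R(P_{\rm BML},x^n;\theta^*)\le\frac\lambda2\|\theta^*\|^2+\frac k2+\frac M{M-1}\Big(1+\frac{CR}{\sqrt\lambda}\Big)\frac k2\log\Big(1+\frac{nR^2}{k\lambda}\Big).$$

**Proof:** Let $\sigma$ be the probability that $P_\theta$ gives to the wrong label, and let $a=u_t^TH_{t-1}^{-1}u_t\le R^2/\lambda$. Then $\nu_t=\sigma^2a$ and $\operatorname{tr}(A_t^2)=\sigma^2(1-\sigma)^2a^2\le a\nu_t$. So (8) holds with $\varepsilon_t=R^2/\lambda$ and $\alpha_t=0$. ■

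This has the form of the bound of Kakade and Ng (2005) for the full Bayesian mixture. With $M=2$ and $\lambda=R^2/\varepsilon_0$, the average of two logistic predictors has regret
$$O\big(k\log(2+n/k)+R^2\|\theta^*\|^2\big),$$
with no knowledge of $n$ or $\|\theta^*\|$. Since $\nabla\ell_t$ is always a multiple of $u_t$, equation (1) moves $\nabla L_{t-1}$ along a straight line. It is thus a scalar differential equation, whose right side is evaluated by a penalized ML fit.

## 5 Bagging in Arbitrary Subsets of Exponential Families

For exponential families we can drop convexity. Let $\ell_t(\theta)=\psi(\theta)-\langle\theta,x_t\rangle$, where we identify an outcome with its sufficient statistic in $\mathbb R^k$ and omit the carrier, which cancels in the regret. Let $\Theta$ be *any* compact subset of the interior of the natural parameter space. Let $\hat\theta(\mu)$ be a measurable maximizer of $\langle\theta,\mu\rangle-\psi(\theta)$ over $\Theta$, so that $\hat\theta(\mu)$ is the ML estimate for data with mean $\mu$.

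Assume $\|x_t\|\le R$. Draw a fake outcome $\mu_0\sim\mathcal N(0,R^2I)$ and define $\mu_t$ by (2). The *bagged ML strategy* $P_{\rm BAG}$ averages $P_{\hat\theta(\mu_{t-1})}$ over $M$ independent copies. It uses the model only through $M$ weighted ML fits per round.

The leader may now jump, so the bound on $\nu_t$ in (8) is no longer available. We replace it by a property of the bootstrap that does not involve the model. In this section $\pi_t$ is the law of $\mu_t$, and $r_t=d\pi_{t-1}/d\pi_t$.

**Lemma 11** *For every sequence with $\|x_t\|\le R$,*
$$\sum_{t=1}^nD(\pi_{t-1}\|\pi_t)\le\frac k2\log\Big(1+\frac{2n}k\Big)+2k,\qquad\sum_{t=1}^nE_{\pi_t}\min\{|r_t-1|^3,|r_t-1|\}\le Ck .$$

**Proof:** Let $m_t$ and $\Sigma_t$ be the mean and covariance of $\mu_t$, and let $d_t=m_{t-1}-m_t=(m_{t-1}-x_t)/(t+1)$. The first two moments of $\beta_t$ give
$$\Sigma_t=\frac t{t+2}\big(\Sigma_{t-1}+d_td_t^T\big).$$
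So $G_t=(t+1)(t+2)\Sigma_t$ satisfies $G_0=2R^2I$ and $G_t=G_{t-1}+y_ty_t^T$, where $y_t=\sqrt{t(t+1)}\,d_t$ has norm at most $2R$. Put
$$a_t^2=d_t^T\Sigma_{t-1}^{-1}d_t=y_t^TG_{t-1}^{-1}y_t\le2,$$
so that $\det G_t=(1+a_t^2)\det G_{t-1}$. Removing terms $y_iy_i^T$ from $G_{t-1}$ can only increase $a_t$. Hence any set $J$ of $j$ rounds satisfies
$$\prod_{t\in J}(1+a_t^2)\le\frac{\det(G_0+\sum_{t\in J}y_ty_t^T)}{\det G_0}\le\Big(1+\frac{2j}k\Big)^k.\tag{12}$$
Since $a_t^2\le2\log(1+a_t^2)$, the $j$-th largest $a_t^2$ is at most $(2k/j)\log(1+2j/k)$. Summing the $3/2$-th powers of these bounds gives $\sum_ta_t^3\le Ck$.

The process $\mu_t$ is that of Definition 5 for the losses $\|\mu-x_t\|^2/2$, with $L_0=\|\mu\|^2/2$. For these, $A_t=I/t$ and $Z_t=(t+1)(\mu_t-m_t)$, whose covariance is at most $G_t$. Proposition 2 gives
$$\sum_{t=1}^nD(\pi_{t-1}\|\pi_t)\le\frac12\log\det\frac{G_n}{R^2}+\sum_{t=1}^n\frac k{2t^2}\le\frac12\sum_{t=1}^n\log(1+a_t^2)+2k.\tag{13}$$
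Together with (12), this proves the first claim.

For the second claim we show that the shifts of the mean already account for all of (13), up to $Ck$. Let $\xi(\mu)=d_t^T\Sigma_{t-1}^{-1}(\mu-m_{t-1})$. Under $\pi_{t-1}$ it has mean $0$ and variance $a_t^2$. Under $\pi_t$ it has mean $-a_t^2$ and variance at most $a_t^2+a_t^4$.

Under either law, $E|\xi|^3\le Ca_t^3$. To see this, write the centered $\xi$ as a sum of two uncorrelated terms. One is an affine function of the weights, which are uniform on a simplex. The other is the weight of $\mu_0$ times an independent centered Gaussian. Now use the fact that every log-concave variable $X$ has $\|X\|_3\le C\|X\|_2$ (Borell, 1974).

Let $\varphi$ be $\xi$ clipped to $[-\frac12,\frac12]$, so that $|\varphi-\xi|\le4|\xi|^3$. Expanding the logarithm as in Lemma 7,
$$E_{\pi_{t-1}}\log(1+\varphi)-E_{\pi_t}\varphi\ge\tfrac12a_t^2-Ca_t^3 .$$
Put $e_t=|\sqrt{r_t}-\sqrt{1+\varphi}|$. By (5) and (13),
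$$\sum_tE_{\pi_t}e_t^2\le\sum_t\big(D(\pi_{t-1}\|\pi_t)-\tfrac12a_t^2+Ca_t^3\big)\le Ck .$$
Finally, $|r_t-1|\le|\varphi|+3e_t+e_t^2$. Treating $e_t\le1$ and $e_t>1$ separately, we get $\min\{|r_t-1|^3,|r_t-1|\}\le C(|\xi|^3+e_t^2)$. Taking expectations and summing finishes the proof. ■

**Theorem 12** *Let $B=R\operatorname{diam}\Theta+\max_\Theta\psi-\min_\Theta\psi$. For every sequence with $\|x_t\|\le R$ and every $\theta^*\in\Theta$,*
$$\mathcal R(P_{\rm BAG},x^n;\theta^*)\le\frac M{M-1}\,\frac k2\log\Big(1+\frac{2n}k\Big)+C(1+B)^3k .$$

**Proof:** The function $F(\mu)=\max_{\theta\in\Theta}\{\langle\theta,\mu\rangle-\psi(\theta)\}$ is Lipschitz and has $\hat\theta(\mu)$ as a subgradient. So along the flow $\mu'=(x_t-\mu)/t$, its derivative is $\langle\hat\theta(\mu),x_t-\mu\rangle/t$ at almost every time. Also $\ell_t(\hat\theta(\mu))=-F(\mu)-\langle\hat\theta(\mu),x_t-\mu\rangle$. By (3),
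$$E\ell_t(\hat\theta(\mu_t))=tEF(\mu_{t-1})-(t+1)EF(\mu_t).$$
Sum over $t$, and use $F(\mu_n)\ge\langle\theta^*,\mu_n\rangle-\psi(\theta^*)$ and $(n+1)E\mu_n=\sum_tx_t$. This gives
$$\sum_{t=1}^n\big(E\ell_t(\hat\theta(\mu_t))-\ell_t(\theta^*)\big)\le E\max_{\theta\in\Theta}\big\{\langle\theta-\theta^*,\mu_0\rangle+\psi(\theta^*)-\psi(\theta)\big\}\le B\sqrt k.\tag{14}$$

Apply Lemma 7 with $\ell(\mu)=\ell_t(\hat\theta(\mu))$, $P=\pi_{t-1}$, $Q=\pi_t$ and $\eta=\gamma$. Adding (6) and (7),
$$E[-\log P_{\rm BAG}(x_t\mid x^{t-1})]-E_Q\ell\le D(P\|Q)/\gamma+E_Q\big[(r_t-1)\omega-r_t|\tau|^3\big].$$
The values of $\ell$, and the constant $c$, lie in an interval of length $B$. Hence $|\omega|\le b\tau^2$ with $b=64^2(1+B)$. We claim that
$$b|r_t-1|\tau^2\le r_t|\tau|^3+4b^3\min\{|r_t-1|^3,|r_t-1|\}.$$
If $|r_t-1|>\frac12$, the last term alone suffices. It also suffices if $|r_t-1|\le\frac12$ and $|\tau|\le2b|r_t-1|$. In the remaining case the left side is at most $|\tau|^3/2\le r_t|\tau|^3$.

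Now sum over $t$ and apply Lemma 11 and (14). ■

No condition is placed on the ML estimates. They may lie on the boundary, fail to be unique, or oscillate forever. The bound is optimal up to $O(1)$ in the setting of Theorem 4 when $M\ge1+\log n$. For a lower-dimensional $\Theta$, note that $k$ is still the dimension of the surrounding family.

## 6 Application: Portfolio Selection

Theorem 8 does not require bounded gradients. Let $\Theta$ be the open simplex with $d=k+1$ vertices, and let $\ell_t(\theta)=-\log\langle\theta,x_t\rangle$ for arbitrary nonzero $x_t\in[0,\infty)^d$. This is the problem of learning the weights of a mixture of $d$ given densities, and also that of online portfolio selection. The strategy $P_{\rm BML}$ plays the average of its $M$ weight vectors. Take $L_0=-\lambda\sum_i\log\theta_i$ with $\lambda=1/\varepsilon_0$, and draw the starting point from the Dirichlet$(2,\ldots,2)$ law.

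**Corollary 13** *With $M=2$, the regret relative to the best point of the closed simplex is at most $Cd\log(n+d)$ on every sequence.*

**Proof:** Use the first $k$ weights as coordinates. The derivative of $\ell_t$ in a direction $v$ of the simplex is at most $\max_i|v_i|/\theta_i$ in absolute value, so $\nu_t\le1/\lambda$. Since $\nabla^2\ell_t=\nabla\ell_t\nabla\ell_t^T$, we have $\operatorname{tr}(A_t^2)=\nu_t^2$. Thus (8) holds with $\varepsilon_t=\varepsilon_0$ and $\alpha_t=0$.

We have $\Delta_{L_0}(\theta^*,\theta)=\lambda\sum_i\big(\theta_i^*/\theta_i-1-\log(\theta_i^*/\theta_i)\big)$, and $E_{\pi_0}[1/\theta_i]=2d-1$. Therefore
$$E\Delta_{L_0}(\theta^*,\theta_0)\le\lambda\Big(2d+\sum_i\log\frac1{\theta_i^*}\Big).\tag{15}$$
The starting density is at most $(2d)^{2d}$ and $\nabla^2L_0\succeq I$, so $h(Z_0)\ge-2d\log(2d)$.

Let $\theta^\circ$ be the center of the simplex. Since $\ell_t(\theta^\circ)-\ell_t(\theta)\le\log d$, Proposition 1 and (15) give
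$$E\Delta_{L_0}(\theta^\circ,\theta_t)\le E\Delta_{L_t}(\theta^\circ,\theta_t)\le\lambda d(2+\log d)+t\log d .$$
With $x-1-\log x\ge x/2-1$, it follows that $E_{\pi_t}\sum_i1/\theta_i\le(t+d)^C$. Each coordinate of $\nabla L_t(\theta)$ is at most $(\lambda+t)\max_i1/\theta_i$ in absolute value. A real variable $X$ has $h(X)\le\log(2eE|X|)$, so we may take $\Lambda_t=Cd\log(t+d)$ for $t\ge1$.

Finally, replace the comparator $\theta^*$ by $(n\theta^*+\theta^\circ)/(n+1)$. This adds at most $1$ to its loss and makes (15) at most $Cd\log(n+d)$. Now apply (9). ■

This rate is known: it is attained by the universal portfolio (Cover & Ordentlich, 1996) and by the volumetric barrier method of Jézéquel et al. (2022). Here it comes from the same strategy and the same theorem as the bound for logistic regression.

## 7 Conclusion

Flattening showed that, in an exponential family, a small step out of the model makes the leader as good as Bayes. We have shown that averaging randomized leaders takes this step automatically, and that it continues to work for regression models and for nonconvex parameter sets. In particular, Bayesian bagging of the ML estimator in an exponential family is an asymptotically optimal universal code for bounded individual sequences. Two leaders already come within a factor two of the optimal leading term.

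The results have limitations. We made no attempt to optimize the absolute constants, which are large. Outside exponential families, we assume that (1) is solved exactly, and evaluating it requires the past data. For logistic regression the dependence on $\|\theta^*\|$ is quadratic, whereas Bayes can make it logarithmic. Finally, we do not know whether the assumption of comparable Hessians can be removed from Corollary 9.
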